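\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\H}{\mathcal H}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\K}{\mathcal K}
\newcommand{\nm}{n^{\max}}

\title{\bf On Asymptotic Stability of Quantum Trajectories with Unknown Parameters beyond Non-Demolition Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-dimensional, discrete-time quantum trajectories with a finite set of possibly imperfect measurement results, when the initial state and the parameters are both unknown. For analytically parametrized families, we determine exactly when one estimator converges almost surely to the true trajectory for every parameter and every initial state. This is possible if and only if the filter with the correct parameter forgets its initial state, and parameters giving the same stationary statistics give the same stationary filter. No non-demolition, irreducibility or Fisher information condition is needed, and the error is $O(n^{-1/2})$ in probability. We show that the criterion fails for some $C^\infty$ families, and that some analytic families admit no almost sure rate. For the truncated photon box with thermal decoherence and a non-degenerate measurement, we deduce that the trajectory can be recovered without knowing any of the measurement or decoherence parameters.
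\end{abstract}

\section{INTRODUCTION}
When an open quantum system is probed repeatedly, its state conditioned on the results forms a Markov chain, called a quantum trajectory or quantum filter. Experiments such as the photon box \cite{sayrin} compute this state in real time. The computation needs the initial state, the Kraus operators and the error rates of the detector \cite{somaraju}, none of which is known exactly. Asymptotic stability asks whether the computed state nevertheless approaches the true one.

Most results concern the initial state. In \cite{vanhandel}, van Handel gives an observability condition. Quantum non-demolition (QND) measurements are treated in \cite{bbb}. Perfect measurements which purify the state are treated in \cite{abp}, with an exponential rate in \cite{bagg}. In \cite{bgp}, the true and estimated trajectories of a general measurement are shown to select the same invariant sector.

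In \cite{ba}, Bompais and Amini allow the parameters to be wrong too. For imperfect QND measurements, they find a whole region of estimated parameters for which the estimated trajectory converges almost surely to the true one. Continuous-time QND results of this kind are given in \cite{liang}. The simulations of \cite{ba} suggest that this property is lost once decoherence is added, and the general case is left open there. For classical filters with a mixing signal, a small parameter error is known to cause a uniformly small error \cite{cvh}, but this error need not vanish with time.

Another possibility is to learn the parameters from the record \cite{gw,cg,six}. In \cite{bap}, consistency is proved for a finite set of parameters, and a continuous set is left for future work. The continuous case is delicate. An error $\delta$ on the Kraus operators is greatly amplified by a result which almost annihilates the state. The natural bound on the probability of such a result is $\delta^2$. At time $n$ one expects $\delta^2\approx1/n$, which is not summable. For general stationary ergodic records, almost sure estimation of the current conditional law is in fact impossible, see \cite{mw}.

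Here we solve the problem for all analytic families of finite-dimensional, discrete-time measurements with finitely many results. Firstly, we construct finite families of subspaces which play the role of the pointer states for a general measurement (see Section \ref{sec:pointer}). Secondly, we prove the main result, Theorem \ref{thm:main} (see Section \ref{sec:stab}). It states that an estimator converging almost surely to the true trajectory, for every parameter and initial state, exists if and only if
\begin{itemize}
\item each filter is stable when its parameter is known, and
\item the stationary law of the results determines the stationary filter.
\end{itemize}
The error is then $O(n^{-1/2})$ in probability at every parameter, even where the parametrization is degenerate. For continuous families, the same conditions characterize convergence in probability. Theorem \ref{thm:sharp} shows that almost sure convergence may be impossible for a $C^\infty$ family, and arbitrarily slow for an analytic one. Finally, we apply the criterion to the photon box, and we prove the loss of stability observed numerically in \cite{ba} (see Section \ref{sec:box}).

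Several tools are borrowed. The matrix martingale and the exterior square argument come from \cite{bfpp}. Pointer families adapt the notion of strong irreducibility \cite{bl}, with finite unions of subspaces handled as in \cite{bs}. The control of large sums by a single large term goes back to \cite{erdos}, and the selection among countably many closed hypotheses follows \cite{dp}.

\section{Pointer subspaces for general imperfect measurements}
\label{sec:pointer}
\subsection{Quantum trajectories with measurement imperfections}
Let $\H=\mathbb C^d$ and let $\Y$ be a finite set. An \emph{instrument} is a family of maps
$$\Phi_i(X)=\sum_aV_{i,a}XV_{i,a}^\dag,\qquad i\in\Y,$$
such that $\bar\Phi=\sum_i\Phi_i$ preserves the trace. This includes a detector with correlation matrix $\eta$, for which $\Phi_i(X)=\sum_j\eta_{i,j}V_jXV_j^\dag$.

For a word $w=i_0\dots i_{n-1}$, a state $\rho$ and an operator $X\ge0$, we set
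$$\Phi_w=\Phi_{i_{n-1}}\circ\dots\circ\Phi_{i_0},\qquad \P_\rho(w)=\tr\Phi_w(\rho),\qquad X\cdot w=\frac{\Phi_w(X)}{\tr\Phi_w(X)}.$$
The record $(i_n)$ has law $\P_{\rho_0}$ and the trajectory is $\rho_n=\rho_0\cdot i_{[0,n)}$, where $i_{[k,n)}=i_k\dots i_{n-1}$.

A state $\sigma$ is \emph{invariant} if $\bar\Phi(\sigma)=\sigma$. Then $\P_\sigma$ is stationary and every $V_{i,a}$ preserves $\supp\sigma$. An extreme invariant state is the only invariant state carried by its support.

The letters $K$ and $\gamma$ denote positive constants which may change from line to line. They may depend on the instruments under study, but not on time.

The frequency $f(w)$ of a word in a segment of $n$ results is its number of occurrences in the segment divided by $n$. Frequencies and laws are compared through
$$\dist(f,f')=\sum_{|w|\ge1}(2|\Y|)^{-|w|}\,|f(w)-f'(w)|.$$
The following standard facts will reduce the problem to stationary records.

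\begin{lemma}\label{lem:erg}
(a) There are extreme invariant states $\sigma_1,\dots,\sigma_r$ and, for each state $\rho$, a sequence $\epsilon_k\to0$, such that every event $E$ depending only on $i_{[k,\infty)}$ satisfies
$$\P_\rho(E)\le K\sum_\alpha\P_{\sigma_\alpha}(E)+\epsilon_k.$$
In particular, a tail event which is almost sure for every $\P_{\sigma_\alpha}$ is almost sure for $\P_\rho$.

(b) Let $\sigma$ be an extreme invariant state. Under $\P_\sigma$, the frequencies in a segment of length $n$ satisfy $\E\dist(f,\P_\sigma)^4\le K/n^2$.
\end{lemma}
\begin{proof}
(a) Choose the $\sigma_\alpha$ so that their supports span the supports of all invariant states, and let $\Pi$ be the projector on this span. The span is invariant, so $\tr(\Pi\bar\Phi^k(\rho))$ is non-decreasing. It tends to one, because the Ces\`aro limit of $\bar\Phi^k(\rho)$ is invariant. Hence $\bar\Phi^k(\rho)-\Pi\bar\Phi^k(\rho)\Pi\to0$. The claim follows from $\Pi\le K\sum_\alpha\sigma_\alpha$.

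(b) Restrict the instrument to $\supp\sigma$, where the fixed space of $\bar\Phi$ has dimension one. Then $\Phi_w^\dag(I)-\P_\sigma(w)I=G-\bar\Phi^\dag(G)$ with $\|G\|\le K$ uniformly in $w$. The indicator $\chi_t$ that $w$ starts at time $t$ satisfies
$$\chi_t-\P_\sigma(w)=\big(\chi_t-\P_{\rho_t}(w)\big)+\tr(G\rho_t)-\E\big[\tr(G\rho_{t+1})\mid i_{[0,t)}\big].$$
The sum over $n$ consecutive times consists of $|w|+1$ martingales with bounded increments and a bounded term. At most $|w|$ occurrences overflow the segment. By Burkholder's inequality, $f(w)-\P_\sigma(w)$ has $L^4$ norm at most $K|w|/\sqrt n$. It remains to sum over $w$ with the weights of $\dist$.
\end{proof}

\subsection{Pointer families}
For a subspace $E$, let $V_iE=\sum_aV_{i,a}E$, and define $V_wE$ by iteration. Thus $\supp\Phi_w(\rho)=V_w\supp\rho$.

\begin{definition}[Pointer family]
A pointer family is a finite non-empty set $(F_s)_{s\in S}$ of non-zero subspaces, none contained in another, such that $V_iF_s\subset F_{\tau(s,i)}$ for some map $\tau:S\times\Y\to S$.
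\end{definition}

The pointer states of a QND measurement form such a family, with $\tau(s,i)=s$. We call $s$ a \emph{label}, extend $\tau$ to words, and call $w$ a \emph{loop} at $s$ if $\tau(s,w)=s$. For a loop, we regard $\Phi_w$ as a map on the Hermitian operators on $F_s$.

\begin{theorem}\label{thm:pointer}
The support of any invariant state contains a pointer family with the following properties, for every label $s$.

(a) Let $0\ne E\subset F_{s_0}$. There is no finite set of proper subspaces of $F_s$ such that each $V_wE$ with $\tau(s_0,w)=s$ lies in one of them.

(b) There are $c>0$ and a loop $u$ at $s$, with $\Phi_u\neq0$ on $F_s$, such that all states $\rho,\sigma$ in the range $\mathcal R$ of this map satisfy
\begin{equation}\label{eq:overlap}
\sum_{|w|=t}\min\big(\P_\rho(w),\P_\sigma(w)\big)\ge c\qquad\text{for all }t.
\end{equation}
\end{theorem}
\begin{proof}
We identify a finite set of subspaces with the set of its maximal members. We write $\mathcal G\preceq\mathcal G'$ if each member of $\mathcal G$ lies in a member of $\mathcal G'$. The \emph{profile} of $\mathcal G$ lists its numbers of members of each dimension, starting from the largest dimension. A strict decrease for $\preceq$ lowers the profile in lexicographic order, so there is no infinite decreasing chain. Choose a pointer family which is minimal among those in the given support, and fix $\tau$.

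(a) The same order applies to labelled subspaces $(s,G)$ with $G\subset F_s$, where only equal labels are compared. Call a finite set of labelled subspaces a \emph{cover} if each $(\tau(s_0,w),V_wE)$ lies in one of its members. The pairwise intersections of two covers form a cover. Hence there is a least cover $\mathcal G$.

Fix $i\in\Y$. The preimages
$$\big(s,\{x\in F_s: V_{i,a}x\in G\text{ for all }a\}\big),\qquad(\tau(s,i),G)\in\mathcal G,$$
also form a cover, so they lie above $\mathcal G$. Therefore $V_i$ maps each member of $\mathcal G$ into a member of $\mathcal G$. Forgetting the labels gives a pointer family below $(F_s)$, which equals $(F_s)$ by minimality. No $F_s$ lies in another, so $(s,F_s)\in\mathcal G$ for each $s$. If (a) failed, the given proper subspaces and the $(s',F_{s'})$ with $s'\ne s$ would form a cover which is not above $\mathcal G$.

(b) Choose a loop $u$ for which $\Phi_u$ has the least non-zero rank as a linear map. For every loop $v$, the restriction $g_v$ of $\Phi_u\circ\Phi_v$ to $\mathcal R$ is then zero or invertible.

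Let $\iota$ be the completely mixed state on $F_s$. With $w=i_{[0,n)}$, the compression of $\Phi_w^\dag(I)/\P_\iota(w)$ to $F_s$ is a bounded $\P_\iota$-martingale. Its limit $M\ge0$ satisfies $d\P_\rho/d\P_\iota=\tr(\rho M)$ for all states $\rho$ on $F_s$. Let $\ell$ be the random linear form $X\mapsto\tr(XM)$ on $\mathcal R$. By the chain condition, there is a least finite union $U$ of subspaces of the dual of $\mathcal R$ which contains $\ell$ almost surely. Let $U_1,\dots,U_p$ be its maximal subspaces. Since $\mathcal R$ contains a state, $U\neq\{0\}$. By minimality, each $U_b$ contains a non-zero form $X\mapsto\tr(XM_b)$ with $M_b\ge0$.

Suppose that $g_v$ is invertible, and set $h=\tr(\Phi_{vu}(\iota)M)$. The records $vu\omega$ with $\omega\in A$ have $\P_\iota$-probability $\int_Ah\,d\P_\iota$. Where $h(\omega)>0$, the definition of $M$ gives
$$g_v^*\ell(\omega)=h(\omega)\,\ell(vu\omega).$$
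Where $h(\omega)=0$, positivity gives $g_v^*\ell(\omega)=0$. Thus $g_v^*\ell\in U$ almost surely, and so $U\subset(g_v^*)^{-1}U$. These two unions have the same profile, hence they are equal. In other words, $g_v^*$ permutes the $U_b$.

Now suppose that two states $\rho,\sigma\in\mathcal R$ have mutually singular laws. Then $\ell(\rho)\ell(\sigma)=0$ almost surely, so each $U_b$ annihilates $\rho$ or $\sigma$. They do not all annihilate $\rho$, so one of them annihilates $\sigma$. By the previous paragraph, for every loop $v$ some $U_b$ annihilates $g_v\sigma$. This gives $\tr(\Phi_v(\sigma)\Phi_u^\dag(M_b))=0$, that is,
$$V_v\supp\sigma\subset\ker\Phi_u^\dag(M_b).$$
These $p$ kernels are proper subspaces of $F_s$, which contradicts (a).

Therefore the total variation distance between $\P_\rho$ and $\P_\sigma$ is less than one for all states in $\mathcal R$. This distance is continuous in $(\rho,\sigma)$, and \eqref{eq:overlap} follows by compactness.
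\end{proof}

\section{Asymptotic stability}
\label{sec:stab}
The quantity to be estimated is $C\rho_n$, where the \emph{readout} $C$ is a linear map from Hermitian operators to a Euclidean space. The main case is $C=\mathrm{id}$, which asks for the whole state. Other readouts give, for instance, only the populations.

\subsection{Unknown initial state}
Let $\hat\rho_n=I\cdot i_{[0,n)}$ be the filter started from the completely mixed state.

\begin{assumption}\label{ass:S}
For every $\rho_0$, we have $C(\rho_n-\hat\rho_n)\to0$ in $\P_{\rho_0}$-probability.
\end{assumption}

We measure errors with the seminorm
$$\|X\|_*=\sum_{0\le|w|\le d^2}\big(|\tr\Phi_w(X)|+|C\Phi_w(X)|\big).$$
By a dimension count, longer words do not change its kernel $\mathcal N$, which is therefore preserved by every $\Phi_i$. Uniformly in $n$,
\begin{equation}\label{eq:semi}
\sum_{|w|=n}\|\Phi_w(X)\|_*\le K\|X\|_*,\qquad\|\P_\rho-\P_\sigma\|_{TV}\le K\|\rho-\sigma\|_*.
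\end{equation}
Indeed, both bounds hold with the trace norm on the right, and the left sides depend only on classes modulo $\mathcal N$.

For a state $\sigma$, define
$$\Gamma^\sigma_wX=\Phi_w(X)-\tr(\Phi_w(X))\;\sigma\cdot w\quad\text{if }\P_\sigma(w)>0,$$
and $\Gamma^\sigma_w=0$ otherwise. When $\P_\sigma(w)>0$, we have
\begin{equation}\label{eq:cocycle}
\Gamma^\sigma_w\rho=\P_\rho(w)(\rho\cdot w-\sigma\cdot w),\qquad\Gamma^\sigma_{wv}=\Gamma_v^{\sigma\cdot w}\Phi_w=\Gamma_v^{\sigma\cdot w}\Gamma^\sigma_w.
\end{equation}
The next lemma applies the method of \cite{bfpp} to the maps $\Phi_w$.

\begin{lemma}\label{lem:exp}
Under Assumption \ref{ass:S}, uniformly in the state $\rho$,
$$\sum_{|w|=n}\P_\rho(w)\,\|\rho\cdot w-I\cdot w\|_*\le Ke^{-\gamma n}.$$
\end{lemma}
\begin{proof}
Since $\P_{\rho_0}\ll\P_{I/d}$, the Blackwell--Dubins theorem \cite{bd} gives $\|\P_{\rho_n}-\P_{\hat\rho_n}\|_{TV}\to0$ almost surely. For a fixed word $v$,
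$$C\Phi_v(\rho_n-\hat\rho_n)=\P_{\rho_n}(v)\,C(\rho_n\cdot v-\hat\rho_n\cdot v)+\big(\P_{\rho_n}(v)-\P_{\hat\rho_n}(v)\big)\,C(\hat\rho_n\cdot v).$$
The first term tends to zero in mean by Assumption \ref{ass:S} at time $n+|v|$. Hence $\E\|\rho_n-\hat\rho_n\|_*\to0$.

Give the quotient by $\mathcal N$ a Euclidean norm, and let $\Gamma_w=\Gamma_w^{I/d}$ act on it. States span the quotient, so $\sum_{|w|=n}\|\Gamma_w\|\to0$. Let $a_w\ge b_w$ be the two largest singular values of $\Phi_w$ on the quotient, with $b_w=0$ in dimension one. We have $a_w\le K\tr\Phi_w(I)$. We also have $b_w\le\|\Gamma_w\|$, because $\Phi_w-\Gamma_w$ has rank at most one. By Cauchy--Schwarz,
$$\sum_{|w|=n}\sqrt{a_wb_w}=\sum_{|w|=n}\|\wedge^2\Phi_w\|^{1/2}\longrightarrow0.$$
This sequence is submultiplicative, so it decays exponentially. Finally, $\tr(\Phi_w(I))\,\Gamma_wX$ is the contraction of $\Phi_w(I)\wedge\Phi_w(X)$ with the trace. Thus $\|\Gamma_w\|\le Kb_w\le K\sqrt{a_wb_w}$.
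\end{proof}

We shall need forgetting from estimated states of any rank. This fails for a QND measurement, since a filter started in the wrong pointer state stays there. It becomes true once the label is added to the record.

\begin{definition}[Labelled model]
A \emph{shape} consists of a finite set $S$, a map $\tau:\Z\to S$ where $\Z=S\times\Y$, dimensions $(d_s)$, and a number of Kraus operators. A \emph{labelled model} $(A,B)$ of this shape is an instrument $\Psi$ on $\bigoplus_s\mathbb C^{d_s}$ with results in $\Z$, together with a readout $B$. For $z=(s,i)$, its Kraus operators $A_{z,a}$ map $\mathbb C^{d_s}$ to $\mathbb C^{d_{\tau(z)}}$ and vanish on the other blocks.
\end{definition}

We use the notations $\P$, $\Gamma$ and $\|\cdot\|_*$ for labelled models as well. A labelled model is \emph{forgetful of order $k$} if it has a unique invariant state $\bar\rho$, this state has full rank, and
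\begin{equation}\label{eq:half}
\sum_{|y|=k}\|\Gamma^\sigma_yX\|_*\le\tfrac12\|X\|_*
\end{equation}
whenever the state $\sigma$ and the Hermitian operator $X$ are carried by the same block. For such $\sigma$ and $X$, \eqref{eq:semi} and \eqref{eq:cocycle} then give
\begin{equation}\label{eq:forget}
\sum_{|y|=n}\|\Gamma^\sigma_yX\|_*\le Ke^{-\gamma n}\|X\|_1.
\end{equation}
The \emph{law} of a forgetful model is $\Q=\P_{\bar\rho}$.

A labelled model \emph{lifts} $(\Phi,C)$ if there are isometries $J_s:\mathbb C^{d_s}\to\H$ such that the map $\mathcal JX=\sum_sJ_sX_{ss}J_s^\dag$ satisfies
$$\Phi_i\circ\mathcal J=\mathcal J\circ\sum_s\Psi_{(s,i)},\qquad B=C\circ\mathcal J.$$
For a forgetful lift, $\mathcal J\bar\rho$ is invariant, and erasing the labels sends $\Q$ to $\P_{\mathcal J\bar\rho}$.

\begin{theorem}\label{thm:lift}
Under Assumption \ref{ass:S}, every extreme invariant state of $\Phi$ equals $\mathcal J\bar\rho$ for some forgetful lift of $(\Phi,C)$.
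\end{theorem}
\begin{proof}
Take the pointer family of Theorem \ref{thm:pointer} in the support of the given state. Let $A_{(s,i),a}$ be the restriction of $V_{i,a}$ to $F_s$, and let $J_s$ be the inclusion. This defines a lift.

Its invariant states are block diagonal, and they have full rank by Theorem \ref{thm:pointer}(a). There is only one, since the line through two of them would contain a singular invariant state. The state $\mathcal J\bar\rho$ is invariant and carried by the given support, so it is the given state.

On each block, the seminorms of $\Psi$ and $\Phi$ have the same kernel, hence are equivalent. For states $\rho,\sigma$ on the same block, let $f_k(\rho,\sigma)=\sum_{|y|=k}\|\Gamma_y^\sigma\rho\|_*$, and let $\beta_k$ be the supremum over all such pairs. By \eqref{eq:semi} and \eqref{eq:cocycle}, $f_l(\rho,\sigma)\le K\|\rho-\sigma\|_*$ and
\begin{equation}\label{eq:markov}
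f_{t+l}(\rho,\sigma)=\sum_{|y|=t,\ \P_\sigma(y)>0}\P_\rho(y)\,f_l(\rho\cdot y,\sigma\cdot y).
\end{equation}
In particular, $\beta_k$ is non-increasing.

Fix a label $s$, with $u$, $\mathcal R$ and $c$ as in Theorem \ref{thm:pointer}(b). For $\rho,\sigma\in\mathcal R$, split $\P_\rho(y)$ in \eqref{eq:markov} into $\min(\P_\rho(y),\P_\sigma(y))$ and the rest. Apply Lemma \ref{lem:exp} to both states in the first part, and \eqref{eq:overlap} to the second part. We obtain
$$f_{t+l}(\rho,\sigma)\le Ke^{-\gamma t}+(1-c)\beta_l.$$

Now let $\rho,\sigma$ be any states on one block. By Theorem \ref{thm:pointer}(a), some word $v$ leading to $s$ has $\P_\rho(vu)>0$. By compactness, we can choose it with $|vu|\le L$ and $\P_\rho(vu)\ge c'$, where $L$ and $c'>0$ do not depend on $\rho$. The word $vu$ either annihilates $\sigma$ or sends both states into $\mathcal R$. Therefore
$$\beta_{L+t+l}\le Ke^{-\gamma t}+(1-cc')\beta_l.$$
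Letting $l\to\infty$ and then $t\to\infty$ gives $\beta_k\to0$.

Modulo $\mathcal N$, every $X$ on a block is a combination of two states on that block with coefficients bounded by $K\|X\|_*$. Hence \eqref{eq:half} holds for large $k$.
\end{proof}

\subsection{Small error on the Kraus operators}
In this subsection, $(A,B)$ is a forgetful model and the record $(z_t)$ has its law $\Q$. Theorem \ref{thm:pert} will show that an error made at time $k$ is amplified at time $t$ by at most a constant times
$$\Lambda_{k,t}=\left(\frac{\Q(z_{[0,k)})\,\Q(z_{(k,t]})}{\Q(z_{[0,t]})}\right)^{1/2}.$$
In the next lemma, the square integrability of $W$ is what overcomes the divergence of $\sum1/n$.

\begin{lemma}\label{lem:amp}
There is a random variable $W\ge0$ with $\E W^2<\infty$ such that, for all $m\ge1$ and $x>0$,
$$\Q\Big(\max_{t<m}\sum_{k=0}^t\Lambda_{k,t}>7x\Big)\le m\Pr(W>x)+K\Big(\frac{m^{1/2}}{x^2}+\frac{m^{11}}{x^4}+e^{-\gamma m^{1/6}}\Big).$$
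\end{lemma}
\begin{proof}
\emph{A stationary version of $\Lambda$.} Extend the record to negative times, and let $s_k$ be the label of $z_k$. The bounded martingale $\bar\rho\cdot z_{[-j,k)}$ converges as $j\to\infty$ to a state $\pi_k$ on the block $s_k$. Given $z_{(-\infty,k)}$, the future has law $\P_{\pi_k}$, and $\pi_{k+1}=\pi_k\cdot z_k$. Let $\kappa_k$ be the normalized block of $\bar\rho$ with label $s_k$. For $l\ge0$, set
$$X_{k,l}=\left(\frac{\P_{\kappa_{k+1}}(z_{(k,k+l]})}{\P_{\pi_k}(z_{[k,k+l]})}\right)^{1/2},\qquad Y_{k,0}=X_{k,0},\qquad Y_{k,l+1}=|X_{k,l+1}-X_{k,l}|.$$
We have $\E[X_{k,0}^2\mid z_{(-\infty,k)}]\le|\Z|$. Write $\kappa=\kappa_{k+1}$ and $\pi=\pi_{k+1}$. Then
\begin{align*}
\E[Y_{k,l+1}^2\mid z_{(-\infty,k]}]&\le X_{k,0}^2\sum_{|y|=l,\ \P_\pi(y)>0}\P_\kappa(y)\sum_{z\in\Z}\Big(\sqrt{\P_{\kappa\cdot y}(z)}-\sqrt{\P_{\pi\cdot y}(z)}\Big)^2\\
&\le X_{k,0}^2\sum_{|y|=l}\|\Gamma^\pi_y\kappa\|_*,
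\end{align*}
because $(\sqrt a-\sqrt b)^2\le|a-b|$. The state $\pi$ need not have full rank, but \eqref{eq:forget} applies to it. We get
\begin{equation}\label{eq:Y}
\E[Y_{k,l}^2\mid z_{(-\infty,k)}]\le Ke^{-\gamma l}.
\end{equation}
Thus the variables $W_k=\sum_l(l+1)^3Y_{k,l}$ are square integrable. They have the same law, and we take $W=W_0$.

\emph{The stationary sum.} Suppose that $W_k\le x$ for $0\le k<m$. Suppose also that there are no $l,k,k'\in[0,m)$ with $k'>k+l$ for which both $Y_{k,l}$ and $Y_{k',l}$ exceed $x/m^2$. Then, for each $l$, at most $l+1$ of the $Y_{k,l}$ exceed $x/m^2$, and each is at most $x/(l+1)^3$. Hence
\begin{equation}\label{eq:3x}
\sum_{k<m}\max_{l<m}X_{k,l}\le\sum_{l<m}\sum_{k<m}Y_{k,l}\le x+x\sum_l(l+1)^{-2}\le3x.
\end{equation}
The variable $Y_{k,l}$ depends only on $z_{(-\infty,k+l]}$. Using \eqref{eq:Y} twice, the two suppositions fail with probability at most $m\Pr(W>x)+m^3(Km^4/x^2)^2$.

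\emph{Comparison with $\Lambda$.} Let $b=\lceil m^{1/6}\rceil$. For fixed $k$, the process $(\Lambda_{k,t}^2)_{t\ge k}$ is a supermartingale for the filtration generated by $z_{[0,t]}$, with initial mean at most $|\Z|$. So, outside an event of probability $|\Z|b^3/x^2$, we have $\sup_t\Lambda_{k,t}\le x/b$ for all $k<b$.

For $k\ge b$, let $\bar\rho_k=\bar\rho\cdot z_{[0,k)}=\kappa_0\cdot z_{[0,k)}$. Then
$$\Lambda_{k,t}^2\le X_{k,t-k}^2\ \frac{\P_{\pi_k}(z_{[k,t]})}{\P_{\bar\rho_k}(z_{[k,t]})}.$$
Given $z_{(-\infty,k)}$, let $E$ be the event that the last ratio exceeds $4$ for some $t$. We have $\P_{\bar\rho_k}(E)\le\P_{\pi_k}(E)/4$, so $\P_{\pi_k}(E)\le K\|\pi_k-\bar\rho_k\|_*$ by \eqref{eq:semi}. This has mean at most $Ke^{-\gamma k}$, by \eqref{eq:forget} with $\sigma=\kappa_0$ and $X=\pi_0$. Outside an event of probability $Ke^{-\gamma b}$, we thus have $\Lambda_{k,t}\le2X_{k,t-k}$ for all $t\ge k\ge b$. With \eqref{eq:3x}, the sum in the statement is at most $x+6x$.
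\end{proof}

Let $\hat\Psi$ be a labelled model of the same shape, with Kraus operators $\hat A$ such that $|\hat A-A|\le\delta$ in Euclidean norm. For a word $y$, let $R(y)$ and $\hat R(y)$ be the normalizations of $\Psi_y(I)$ and $\hat\Psi_y(I)$. If $\hat\Psi_y(I)=0$, take for $\hat R(y)$ any state.

\begin{theorem}\label{thm:pert}
There is a square integrable $W\ge 0$, depending only on $(A,B)$, such that for $0<\xi<1/2$,
\begin{equation}\label{eq:tail}
\begin{split}
&\Q\Big(\max_{1\le t\le m}\|\hat R(z_{[0,t)})-R(z_{[0,t)})\|_1>4\xi\Big)\\
&\qquad\le m\Pr(\delta W>\xi)+K_\xi\big(m^{1/2}\delta^2+m^{11}\delta^4+e^{-\gamma m^{1/6}}\big).
\end{split}
\end{equation}
Moreover, for $t\ge1$,
\begin{equation}\label{eq:mean}
\E\,\|\hat R(z_{[0,t)})-R(z_{[0,t)})\|_*\le K(\delta+\delta^2t^2).
\end{equation}
The constants do not depend on $\hat A$.
\end{theorem}
\begin{proof}
For $y=z_{[0,t)}$, let $\psi_y$ be the family of products $A_{z_{t-1},a_{t-1}}\cdots A_{z_0,a_0}$ indexed by $(a_0,\dots,a_{t-1})$, with the Hilbert--Schmidt norm. It is a purification of $\Psi_y(I)$. Since $\bar\rho$ has full rank,
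$$\Q(y)\le\|\psi_y\|^2=\tr\Psi_y(I)\le K\Q(y).$$
Define $\hat\psi_y$ in the same way, and write
$$\hat\psi_y=\psi_y+\sum_{k<t}\varphi_{y,k}+r_y,$$
where $\varphi_{y,k}$ is $\psi_y$ with $A$ replaced by $D=\hat A-A$ at time $k$.

For $X\ge0$ we have $\sum_aD_{z,a}XD_{z,a}^\dag\le\delta^2\tr(X)I$. This gives
$$\|\varphi_{y,k}\|\le K\delta\,\Lambda_{k,t-1}\|\psi_y\|.$$
Telescoping twice writes $r_y$ as a sum of fewer than $t^2$ products. Each has two factors $D$, and its other factors are $A$ or $\hat A$. The columns $(A_{z,a})_{z,a}$ and $(\hat A_{z,a})_{z,a}$ are isometries, so $\sum_{|y|=t}\|r_y\|^2\le K\delta^4t^4$. The words of length $t$ with $\|r_y\|>\xi\|\psi_y\|$ therefore have probability at most $K\delta^4t^4/\xi^2$.

If $\|\hat\psi_y-\psi_y\|\le2\xi\|\psi_y\|$, the two normalized pure states are within $4\xi$ in trace norm, and so are their reductions. Lemma \ref{lem:amp} with $x=\xi/(7K\delta)$ now gives \eqref{eq:tail}, after multiplying $W$ by a constant.

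For \eqref{eq:mean}, we telescope the maps:
$$\hat\Psi_y(I)=\Psi_y(I)+\sum_{k<t}\Psi_{z_{(k,t)}}(\Delta_k),\qquad\Delta_k=(\hat\Psi_{z_k}-\Psi_{z_k})\hat\Psi_{z_{[0,k)}}(I).$$
The operator $\Delta_k$ is carried by the block $\tau(z_k)$, and the sum of $\|\Delta_k\|_1$ over $z_{[0,k]}$ is at most $K\delta$. If $\Q(y)>0$, applying $X\mapsto X-\tr(X)R(y)$ gives
$$\|\hat\psi_y\|^2\big(\hat R(y)-R(y)\big)=\sum_{k<t}\Gamma^{R(z_{[0,k]})}_{z_{(k,t)}}\Delta_k.$$
By \eqref{eq:forget}, the seminorm of the right side, summed over $y$, is at most $K\delta$. This handles the words with $\|\hat\psi_y\|\ge\|\psi_y\|/2$. The other words have probability at most $4\sum_y\|\hat\psi_y-\psi_y\|^2\le K\delta^2t^2$.
\end{proof}

\subsection{Unknown initial state \& unknown parameters}
Let the instrument $\Phi^\theta$ and the readout $C^\theta$ now depend on $\theta\in\Theta\subset\mathbb R^p$. We call the family \emph{continuous} if $\Theta$ is a countable union of compact sets and $\theta\mapsto(\Phi^\theta,C^\theta)$ is continuous. We call it \emph{analytic} if this map is real analytic on an open set containing $\Theta$, and $\Theta$ is a countable union of sets, each defined by finitely many analytic equations and inequalities on that open set. Analytic families are continuous.

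\begin{definition}[Stable estimator]
An estimator is a sequence $T_n$ of functions of $i_{[0,n)}$. It is almost surely stable if
$$T_n-C^\theta\rho_n\to0\qquad\P^\theta_{\rho_0}\text{-a.s.}$$
for every $\theta\in\Theta$ and every $\rho_0$, where $\rho_n$ is the trajectory of $\Phi^\theta$. Stability in probability is defined likewise.
\end{definition}

\begin{assumption}\label{ass:I}
If $\sigma$ and $\sigma'$ are invariant states of $\Phi^\theta$ and $\Phi^{\theta'}$ with $\P^\theta_\sigma=\P^{\theta'}_{\sigma'}$, then
$$C^\theta\Phi^\theta_w(\sigma)=C^{\theta'}\Phi^{\theta'}_w(\sigma')\quad\text{for every word }w.$$
\end{assumption}

This does not require $\theta$ to be identifiable. By a dimension count, both equalities need only be checked on words of length at most $2d^2$.

\begin{theorem}\label{thm:main}
For a continuous family, the following are equivalent.
\begin{itemize}
\item[(i)] Assumption \ref{ass:S} holds for every $\theta$, and Assumption \ref{ass:I} holds.
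\item[(ii)] Some estimator is stable in probability.
\end{itemize}
For an analytic family, they are also equivalent to the following.
\begin{itemize}
\item[(iii)] Some estimator is almost surely stable and is such that $\sqrt n\,|T_n-C^\theta\rho_n|$ is bounded in $\P^\theta_{\rho_0}$-probability, for every $\theta$ and $\rho_0$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (ii). Since $\P^\theta_{\rho_0}\le d\,\P^\theta_{I/d}$, the estimator approaches both $C^\theta\rho_n$ and $C^\theta\hat\rho_n$ under $\P^\theta_{\rho_0}$. This gives Assumption \ref{ass:S}. If $\P^\theta_\sigma=\P^{\theta'}_{\sigma'}$, the trajectories started from $\sigma$ and $\sigma'$ satisfy $\E|C^\theta\sigma_n-C^{\theta'}\sigma'_n|\to0$ under this law. The integral of $C^\theta\sigma_n$ over the event that $i_{[0,n)}$ ends with $w$ is $C^\theta\Phi^\theta_w(\sigma)$, and likewise for $\theta'$. This gives Assumption \ref{ass:I}.

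Clearly (iii) implies (ii). We now assume (i). Steps 1 to 4 prove (iii) for an analytic family, and Step 5 proves (ii) for a continuous one.

\medskip\noindent\emph{Step 1: countably many regular pieces.} We use the following facts on globally subanalytic sets \cite{vdm}. They include the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. They are closed under finite Boolean operations, products and projections. A map with such a graph has a right inverse on its image, which is $C^1$ on each of finitely many $C^1$ submanifolds partitioning that image.

Write $\Theta$ as a countable union of such sets, each inside a compact box on which the family is analytic. Fix one of these sets, a shape, and an order $k$. Consider the forgetful models of this shape and order which lift $(\Phi^\theta,C^\theta)$ for some $\theta$ in the set. They form a globally subanalytic set, because forgetfulness and lifting are semialgebraic conditions.

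The law of such a model is determined by the finite vector
$$q=\big(\Q(y)\big)_{|y|\le2(\sum_s d_s)^2},$$
which is a semialgebraic function of $A$. Choose a piecewise $C^1$ right inverse $q\mapsto(A,B)$. Cover its domain by countably many compact sets on which it is Lipschitz, and call their images \emph{pieces}.

We obtain countably many pieces in total. Each piece $\K$ is a compact set of forgetful lifts of one shape, on which
\begin{equation}\label{eq:lip}
|A-A'|+|B-B'|\le K\dist(\Q,\Q').
\end{equation}
The laws of its models form a compact set, since a unique invariant state depends continuously on $A$. Every forgetful lift of a member of the family has the same shape and law as a model in some piece.

\medskip\noindent\emph{Step 2: the estimator.} A \emph{hypothesis} $h$ consists of a piece $\K$, a time $t_0$ and a label $s_{t_0}$. It defines a labelled record $z_t=(s_t,i_t)$ for $t\ge t_0$, through $s_{t+1}=\tau(s_t,i_t)$. We enumerate the hypotheses.

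Epoch $j\ge2$ consists of the times $n\in[N,2N)$, where $N=2^j$. Let $f_j$ be the frequencies in $z_{[N/4,N/2)}$. Choose a model $(\hat A_j,\hat B_j)\in\K$ whose law is closest to $f_j$. We say that $h$ \emph{passes} in epoch $j$ if $t_0\le N/4$ and this least distance is at most $N^{-1/4}$. Set
$$m=2^{\lfloor j/20\rfloor},\qquad n^-=m(\lfloor n/m\rfloor-1),\qquad y_n=z_{[n^-,n)},\qquad w_n=i_{[n^-,n)}.$$
These windows have length between $m$ and $2m$, and $n^-\ge N/2$. Let $\hat R_j$ be the filter of Theorem \ref{thm:pert} built from $\hat A_j$, and define
$$T^h_n=\hat B_j\hat R_j(y_n).$$
Finally, let $T_n=T_n^h$ for the first of the first $j$ hypotheses which passes, and let $T_n=0$ if none does.

\medskip\noindent\emph{Step 3: one hypothesis under a stationary law.} Fix the true parameter, which we drop from the notation, and a hypothesis $h$. Its labelled record is the record of the instrument with Kraus operators $V_{i,a}\otimes\ket{\tau(s,i)}\bra s$. Let $\Q$ be the law given by an extreme invariant state of this instrument. Erasing the labels sends $\Q$ to $\P_\sigma$, where the partial trace $\sigma$ of this state is invariant for $\Phi$.

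By Lemma \ref{lem:erg}(b) and Borel--Cantelli, $\Q$-almost surely $\dist(f_j,\Q)\le N^{-1/4}$ for large $j$. If $\Q$ is not the law of a model in $\K$, compactness shows that $h$ fails in all late epochs. Otherwise $\Q$ is the law of some $(A,B)\in\K$, and $h$ passes in all late epochs. In this second case we claim that
\begin{equation}\label{eq:claim}
T^h_n-C(I\cdot w_n)\to0\quad\Q\text{-a.s.},\qquad\E|T^h_n-C(I\cdot w_n)|\le Kn^{-1/2},
\end{equation}
where $I\cdot w_n$ is computed with the true instrument.

Let $\delta_j=|\hat A_j-A|+|\hat B_j-B|$. By \eqref{eq:lip} and Lemma \ref{lem:erg}(b), $\E\delta_j^4\le K/N^2$. In particular, $\delta_j\to0$ almost surely. Given the results before $n^-$, the fitted model is known, and the law of the following results is at most $K\Q$, because $\bar\rho$ has full rank. Apply \eqref{eq:tail} with length $2m$ at each of the $N/m$ values of $n^-$. The probability that $\|\hat R_j(y_n)-R(y_n)\|_1>4\xi$ for some $n$ in epoch $j$ is at most
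$$KN\Pr(\delta_jW>\xi)+K_\xi\big(m^{-1/2}+m^{10}/N+Ne^{-\gamma m^{1/6}}\big),$$
with $W$ independent of $\delta_j$. The second term is summable in $j$. So is the first, since
$$\sum_j2^j\Pr(\delta_jW>\xi)\le\E\sum_j\min\big(2^j,K_\xi W^42^{-j}\big)\le K_\xi\,\E W^2.$$
By Borel--Cantelli, $T_n^h-BR(y_n)\to0$ almost surely. In the same way, \eqref{eq:mean} gives
$$\E|T_n^h-BR(y_n)|\le K\,\E(\delta_j+\delta_j^2m^2)\le Kn^{-1/2}.$$

It remains to compare $BR(y_n)$ with $C(I\cdot w_n)$. The model $(A,B)$ lifts some member $(\Phi',C')$ of the family. Denote the update of $\Phi'$ by $\cdot'$, and put $\sigma'=\mathcal J\bar\rho$. Then $\P'_{\sigma'}=\P_\sigma$, so Assumption \ref{ass:I} gives
$$C'(\sigma'\cdot'w_n)=C(\sigma\cdot w_n).$$
If $y_n$ starts with the label $s$, then $BR(y_n)=C'(J_sJ_s^\dag\cdot'w_n)$ and $\Q(y_n)\le\tr\Phi'_{w_n}(J_sJ_s^\dag)$. By Lemma \ref{lem:exp} for $\Phi'$ and $\Phi$, consecutive terms of the list
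$$BR(y_n),\qquad C'(I\cdot'w_n),\qquad C(\sigma\cdot w_n),\qquad C(I\cdot w_n)$$
differ by at most $Ke^{-\gamma m}$ in mean. This bound is summable in $n$ and is $O(n^{-1/2})$, which proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 4: arbitrary initial state.} The almost sure statements of Step 3 concern tail events of the labelled record. By Lemma \ref{lem:erg}(a), the following holds $\P_{\rho_0}$-almost surely for all $h$. Either $h$ fails in all late epochs, or it passes in all late epochs and $T_n^h-C(I\cdot w_n)\to0$.

Consider the event that some hypothesis passes in all late epochs. It is a tail event of $(i_t)$, since $(t_0,s_{t_0})$ can be replaced by $(t_1,s_{t_1})$ for any $t_1\ge t_0$. Let $\sigma$ be an extreme invariant state of $\Phi$. By Theorem \ref{thm:lift} and Step 1, $\P_\sigma$ is obtained by erasing the labels of a model in some piece $\K$. By Lemma \ref{lem:erg}(b), one of the hypotheses $(\K,0,s_0)$ passes in all late epochs, $\P_\sigma$-almost surely. By Lemma \ref{lem:erg}(a), the event is also $\P_{\rho_0}$-almost sure.

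Thus the selected hypothesis is eventually constant, and $T_n-C(I\cdot w_n)\to0$ almost surely. Lemma \ref{lem:exp}, applied at time $n^-$, gives
\begin{equation}\label{eq:window}
\E|C\rho_n-C(I\cdot w_n)|\le Ke^{-\gamma m}.
\end{equation}
This is summable in $n$, so $T_n$ is almost surely stable.

For the rate, fix $h$. Consider the event that $h$ passes in the epoch of $n$ and $\sqrt n\,|T_n^h-C(I\cdot w_n)|>x$. It depends only on $z_{[N/4,\infty)}$. By Step 3 and Lemma \ref{lem:erg}(a), its probability is at most $K_h/x+o(1)$ as $n\to\infty$. With probability arbitrarily close to one, the hypotheses selected in late epochs lie in a fixed finite set. Together with \eqref{eq:window}, this proves (iii).

\medskip\noindent\emph{Step 5: continuous families.} We now use no labels. Cover $\Theta$ by countably many compact sets. A hypothesis is the compact set of laws $\P^\theta_\sigma$, with $\theta$ in one of these sets and $\sigma$ invariant. We fit a law and select a hypothesis as in Step 2.

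By Assumption \ref{ass:I}, $x_w(\Q)=C^\theta\Phi_w^\theta(\sigma)$ depends only on $\Q=\P^\theta_\sigma$. By compactness, it is uniformly continuous on each hypothesis. For each hypothesis, choose $m=m(j)\le N/2$ tending to infinity so slowly that, for large $j$,
$$\sum_{|w|=m}\big(|x_w(\Q)-x_w(\Q')|+|\Q(w)-\Q'(w)|\big)\le\frac1m\quad\text{whenever }\dist(\Q,\Q')\le2N^{-1/4}.$$
Let $w_n$ be the last $m$ results and let $\hat\Q$ be the fitted law. Set $T_n^h=x_{w_n}(\hat\Q)/\hat\Q(w_n)$, with $0/0=0$.

Let $\sigma$ be an extreme invariant state of the true instrument whose law belongs to $h$. Given the past, the law of the future is at most $K\P_\sigma$. The displayed bound and Lemma \ref{lem:erg}(b) then give $T^h_n-C(\sigma\cdot w_n)\to0$ in $\P_\sigma$-probability. By Lemma \ref{lem:exp}, the same holds with $I\cdot w_n$. The argument of Step 4 now gives (ii).
\end{proof}

\subsection{Sharpness}
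The order $n^{-1/2}$ cannot be improved in general, since the problem contains the estimation of the bias of a coin. The next theorem shows that analyticity cannot be replaced by smoothness, and that no almost sure rate can be added.

\begin{theorem}\label{thm:sharp}
Take $C=\mathrm{id}$.

(a) There is a $C^\infty$ family of qubit instruments, indexed by a compact interval, which satisfies (i) and has no almost surely stable estimator.

(b) There is an analytic family in dimension $4$ which satisfies (i) and has the following property. For any positive sequence $r_n\to0$, no estimator achieves $\|T_n-\rho_n\|_1=O(r_n)$ almost surely for all $\theta$.

Both impossibility statements hold even for a known initial state.
\end{theorem}
\begin{proof}
Both parts use the same obstruction. Suppose that for every $\theta$ in a compact set, almost surely $\|T_n-\rho_n\|_1\le r_n$ for large $n$. The function
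$$\theta\mapsto\P^\theta_{\rho_0}\big(\|T_n-\rho_n\|_1>r_n\text{ for some }n\ge n_0\big)$$
is lower semicontinuous. By Baire's theorem, for some $n_0$ it is at most $1/10$ on a non-empty relatively open set $O$. There can then be no $\theta,\theta'\in O$ and initial part of the record such that
\begin{itemize}
\item the two laws of this part are within $1/10$ in total variation, and
\item with $\P^\theta_{\rho_0}$-probability at least $1/2$, the two trajectories are more than $2r_n$ apart at some time $n\ge n_0$ in this part.
\end{itemize}
Indeed, the estimator would miss one of the two trajectories, and this has probability at most $3/10$. Below, $U_a$ is the rotation of the plane by the angle $a$.

(a) For $\theta\in[0,\pi/6]$, let
$$\Phi_0(X)=(1-p(\theta))\tr(X)\ket0\bra0,\qquad\Phi_1(X)=p(\theta)\,U_\theta XU_\theta^\dag,$$
where $p$ is strictly increasing with values in $[1/3,2/3]$. The result $0$ resets the state, and the law of the results determines $\theta$. Hence (i) holds.

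Choose an increasing sequence $n_j$ such that, for any bias in $[1/3,2/3]$, the word $01^{4^j}$ occurs among the first $n_j$ results with probability at least $1/2$. Let $E$ be the Cantor set of the numbers $\frac\pi2\sum_{j\ge1}b_j4^{-j}$ with $b_j\in\{0,1\}$. Let $g_j\ge0$ be a smooth function which is positive exactly on the gaps created by the digit $b_j$. Scale it so that $\|g_j\|_{C^j}\le2^{-j}$ and $\int g_j\le2^{-j}/(10n_j)$. Then
$$p(\theta)=\frac13+\int_0^\theta\sum_jg_j$$
is smooth and strictly increasing.

If $\theta,\theta'\in E$ differ only in the digit $b_j$, then $|p(\theta)-p(\theta')|\le1/(10n_j)$. However, their states after $01^{4^j}$ are orthogonal. Every non-empty open subset of $E$ contains such pairs for all large $j$. This gives the obstruction on $E$, with $r_n=1/2$.

(b) Let $\H=\mathbb C^2\oplus\mathbb C^2$, with bases $(e,f)$ and $(e',f')$. Let $\rho_0$ be the projector on $e+e'$, and let $\Pi$ be the projector on the span of $f$ and $f'$. For $\theta=(a,b)\in[0.1,0.2]\times[0.3,0.4]$, take $\Phi_0(X)=\tr(X)\rho_0/3$, and give the results $1,2,3$ the Kraus operators
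$$(U_a\oplus U_b)/\sqrt3,\qquad\Pi/\sqrt3,\qquad(I-\Pi)/\sqrt3.$$
The result $0$ cuts the record into independent cycles. A cycle begins with $1^k2$ with probability $3^{-k-1}(\sin^2ka+\sin^2kb)/2$. The state is then the projector on $\sin(ka)f+\sin(kb)f'$. The probabilities for $k=1,2$ determine $\theta$, so (i) holds.

By telescoping, the amplitudes of the cycles of length $l+1$ change by at most $l(2/3)^{l/2}|\theta-\theta'|$ in Euclidean norm. The Hellinger distance between two cycle laws is therefore at most $K|\theta-\theta'|$.

Replacing $r_n$ by $\sqrt{r_n}$, we may assume that the error is eventually at most $r_n$. Choose an integer $k\ge1$ and an interior point $\theta^0$ of $O$ with $k\theta^0\in\pi\mathbb Z^2$. Put
$$\theta=\theta^0+(t,0),\qquad\theta'=\theta^0+(t,\lambda t),\qquad n=\lceil L/t^2\rceil.$$
Fix $L$ so large that, for small $t$, one of the cycles $n+1,\dots,2n$ begins with $1^k2$ with probability at least $1/2$ under $\theta$. The laws of the first $2n$ cycles are within $K\lambda\sqrt L$ in total variation. Fix $\lambda>0$ so that this is at most $1/10$. As $t\to0$, the distance between the two states after $1^k2$ tends to $2\lambda/\sqrt{1+\lambda^2}$, whereas $\sup_{l\ge n}r_l\to0$. This is again the obstruction.
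\end{proof}

In part (a) the results are independent, so they are easy to forecast. The difficulty lies in recovering the state.

\section{The photon box}
\label{sec:box}
We return to the example of \cite{sayrin,ba}, with $C=\mathrm{id}$. The cavity has Fock states $\ket\alpha$, $0\le\alpha\le\nm$, where $\nm\ge1$ is known. The measurement is
$$\mathbf M_i(X)=\sum_j\eta_{i,j}V_jXV_j^\dag,$$
where the $V_j$ are diagonal. We set $p(i|\alpha)=\tr\mathbf M_i(\ket\alpha\bra\alpha)$. As in \cite{ba}, the measurement is assumed \emph{non-degenerate}: the laws $p(\cdot|\alpha)$ are distinct. In the experiment, the $V_j$ depend on $\alpha$ through the angle $\vartheta_\alpha=(\phi_0(\alpha+\frac12)+\phi_R)/2$.

\subsection{QND measurement}
Without decoherence, $\Phi_i=\mathbf M_i$, and Assumption \ref{ass:S} is proved in \cite{ba}. The invariant states are the diagonal states. Their laws are mixtures of i.i.d.\ laws, and such a mixture determines its components and their weights. For an analytic family, Theorem \ref{thm:main} therefore gives a stable estimator if and only if
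$$p^\theta(\cdot|\alpha)\ne p^{\theta'}(\cdot|\beta)\qquad\text{for all }\theta,\theta'\in\Theta\text{ and }\alpha\ne\beta.$$
Some calibration is thus indispensable. For instance, replacing $\phi_R$ by $\phi_R+\phi_0$ has the same effect on the record as adding one photon.

\subsection{Beyond the QND case: the effect of decoherence}
Now let $\Phi_i=\mathcal E\circ\mathbf M_i$, where the channel $\mathcal E$ has Kraus operators
$$L_\downarrow=\sqrt{\epsilon(1+n_{th})}\,a,\qquad L_\uparrow=\sqrt{\epsilon n_{th}}\,a^\dag,\qquad L_0=(I-L_\downarrow^\dag L_\downarrow-L_\uparrow^\dag L_\uparrow)^{1/2}.$$
Here $a$ is the truncated annihilation operator. This is the channel of \cite{ba}, with $L_0$ normalized so that the trace is exactly preserved.

Let $\Theta$ consist of all diagonal $(V_j)$, all correlation matrices $\eta$, and all $\epsilon,n_{th}>0$, subject to three conditions:
\begin{itemize}
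\item the measurement is non-degenerate;
\item the result $no$ (no atom detected) has $p(no|\alpha)>0$ for all $\alpha$;
\item $\epsilon(1+2n_{th})\nm<1/2$.
\end{itemize}
This family is analytic.

\begin{theorem}\label{thm:box}
(a) One estimator is almost surely stable on all of $\Theta$, with an error $O(n^{-1/2})$ in probability.

(b) Fix $\theta\in\Theta$ and $\rho_0$. Suppose that a filter with fixed maps $\mathcal E\circ\hat{\mathbf M}_i$, where $\hat{\mathbf M}$ has diagonal Kraus operators, converges in probability to the true trajectory. Then for every result $i$ with $p(i|\cdot)\not\equiv0$, there is $\lambda_i$ such that $\hat p(i|\alpha)=\lambda_i\,p(i|\alpha)$ for all $\alpha$.
\end{theorem}
\begin{proof}
The span of the Kraus operators of $\mathbf M_{no}$ contains an invertible diagonal matrix $\Delta$. The product $(L_\downarrow\Delta)^{\nm}(L_\uparrow\Delta)^{\nm}$ is a non-zero multiple of $\ket0\bra0$. Multiply it by $(L_\uparrow\Delta)^\alpha$ on the left and by $(L_\downarrow\Delta)^\beta$ on the right, and pad with factors $L_0\Delta$. This gives a non-zero multiple of any $\ket\alpha\bra\beta$, with exactly $k=4\nm$ factors. Hence $\Phi_{no}^k$ sends all states, after normalization, into a compact set of full rank states. Given any past, the word $no^k$ has probability bounded below.

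(a) Positive maps do not increase Hilbert's projective metric, which dominates the trace distance between states up to a constant. By Birkhoff's theorem, a positive map whose image has finite diameter, such as $\Phi_{no}^k$, contracts this metric by a fixed factor \cite{rkw}. Since $no^k$ occurs infinitely often, Assumption \ref{ass:S} holds.

We check Assumption \ref{ass:I}. Every invariant state has full rank, so there is only one. It is the thermal state $\mu$, with $\mu_\alpha\propto(n_{th}/(1+n_{th}))^\alpha$. On the diagonal of a state, $\Phi_i$ acts as $GD_i$, where $D_i=\operatorname{diag}(p(i|\alpha))$ and $G$ is the transition matrix of a birth and death chain $(X_t)$. The diagonal entries of $G$ exceed $1/2$, so $G$ is invertible. Since $\sum_iD_i=I$, the stationary law determines the numbers
$$\mathbf 1^{\!\top}D_{i_r}G^{m_r}D_{i_{r-1}}\cdots G^{m_1}D_{i_0}\,\mu,\qquad m_1,\dots,m_r\ge1.$$

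Suppose that two parameters give the same stationary law. By Cayley--Hamilton, some polynomial $P$ with $P(0)=0$ satisfies $P(G)=P(G')=I$. The numbers above therefore also agree when some exponents are zero. They include all mixed moments of the pair $\big(p(\cdot|X_0),p(\cdot|X_1)\big)$ for the stationary chain, so this pair has the same law for both parameters.

The atoms $p(\cdot|\alpha)$ are distinct, and their masses $\mu_\alpha$ decrease strictly with $\alpha$. It follows that $p=p'$ and $\mu=\mu'$, and then that $G=G'$. Thus $\Phi_w(\mu)=\Phi'_w(\mu')$ for all $w$, and Theorem \ref{thm:main} applies.

(b) At any late time $n$, with probability bounded below, the last $k$ results are $no$ and the next one is $i$. The errors at times $n$ and $n+1$ tend to zero in probability. Passing to a limit point gives a full rank state $\rho$ and a number $\lambda_i\ge0$ with
$$\mathcal E\circ\hat{\mathbf M}_i(\rho)=\lambda_i\,\mathcal E\circ\mathbf M_i(\rho).$$
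Taking diagonals and inverting $G$ gives the claim.
\end{proof}

Part (b) explains the last simulation of \cite{ba}, where only $\phi_0$ and $\phi_R$ are wrong. A sample contains one or two atoms with probabilities $p_1$ and $p_2$. Each atom is independently detected with efficiency $\epsilon_d$, and misread with probability $\eta_g$ or $\eta_e$. Hence
$$p(g|\alpha)+p(e|\alpha)=\kappa,\qquad\kappa=p_1\epsilon_d+2p_2\epsilon_d(1-\epsilon_d),$$
and $p(g|\alpha)$ is an affine function of $\cos^2\vartheta_\alpha$ with slope $\kappa(1-\eta_g-\eta_e)$.

Suppose that this slope is not zero. Then $p(g|\cdot)$ is not constant, by non-degeneracy. The identity $\lambda_gp(g|\alpha)+\lambda_ep(e|\alpha)=\kappa$ forces $\lambda_g=\lambda_e=1$. A filter with fixed phases can therefore be stable only if
$$\cos^2\hat\vartheta_\alpha=\cos^2\vartheta_\alpha\quad\text{for every }\alpha.$$
This excludes the values simulated in \cite{ba}, however weak the decoherence.

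\section{Conclusion}
For analytic families of finite-dimensional, discrete-time measurements with finitely many results, we have characterized when the true trajectory can be recovered almost surely without knowing its initial state or its parameters. The two conditions involve at most two parameter values at a time. In the photon box, decoherence has two opposite effects. It reduces the region of valid fixed phases to a discrete set, and it allows an adaptive estimator to work without calibration.

Our estimator proves existence. We make no claim on its computational cost, and the constants depend on the true parameter. Efficient versions, continuous-time records, and feedback based on the estimated state are not treated here.

\end{document}
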